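# Bridge regression: selecting the penalty order on an arbitrary design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge regression contains subset selection, the lasso and ridge regression, and simulations suggest that its penalty order $q$ can be learned from the data. We prove an oracle inequality for this problem with no condition on the design or the mean. For Gaussian errors with known variance, we construct one estimator whose in-sample prediction risk is at most $1+\varepsilon$ times that of the best globally minimized bridge or group bridge estimator, plus a remainder. The comparison covers every penalty level and the orders $q=0$ and $e^{-n}\le q\le e^n$. In particular, it includes the discontinuous estimators with $q<1$ at their full-sample risk. For bounded group sizes the remainder is polylogarithmic in the sample size, the dimension and the signal-to-noise ratio. The procedure needs no validation sample, but it solves nonconvex problems exactly and is not claimed to run in polynomial time. We also show that no estimator can avoid the dependence on the signal-to-noise ratio: on some highly collinear designs with very strong signals, selecting $q$ costs as much as selecting a subset of the variables.

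*Key words:* Bridge regression, Estimator selection, Multicollinearity, Nonconvex penalty, Oracle inequality, Sample amplification.

## 1 Introduction

No single penalty suits all regression problems. Sparse penalties do well when few predictors matter, and ridge-type penalties do well when many correlated predictors share the signal. The analyst rarely knows which situation applies, so one would like the data to choose the shape of the penalty as well as its size.

We study the model

$$Y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\mu$ is estimated by $X\beta$ for a fixed $n\times p$ matrix $X$. The risk of an estimator $\hat\mu$ is $E\|\hat\mu-\mu\|^2$. We allow $p>n$, arbitrary collinearity, and means outside the column space of $X$.

Frank and Friedman (1993) introduced the bridge penalty $\lambda\sum_j|\beta_j|^q$ and suggested estimating $q$. Fu (1998) did so by generalized cross-validation for $q\ge1$. Park and Yoon (2011) selected $(\lambda,q)$ across the convex and nonconvex ranges, extended the method to grouped variables, and found it best or second best in each of their simulation settings. Hastie et al. (2009, Section 3.4.3), on the other hand, doubted that estimating $q$ repays the variance it adds. The theory in Knight and Fu (2000), Huang et al. (2008) and Park and Yoon (2011) holds $q$ fixed and restricts the design, so it does not settle the matter.

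General results on estimator selection do not settle it either. Sharp inequalities are known for linear estimators (Kneip, 1994; Bellec, 2018), and tuning ridge regression costs only $O(\sigma^2)$ (Bellec and Yang, 2020). Bellec and Zhang (2021) treated selection by Stein's unbiased risk estimate under a Lipschitz condition, which fails for $q<1$. Baraud et al. (2014) allowed arbitrary estimators and unknown variance. For variable selection their bound has a leading constant above one and a remainder of order $\sigma^2\log p$ times the model size, which can exceed the risk to be matched. Sample splitting (Nemirovski, 2000) applies to any estimator, but it competes with estimators computed from noisier data.

Our main result is that the whole bridge family, including its nonconvex part, can be matched at its actual risk with leading constant $1+\varepsilon$. Suppose that $\sigma$ is known, the groups have bounded size, and $p$ and $\|\mu\|/\sigma$ are polynomial in $n$. Then the remainder is $O(\sigma^2\log^4n\,\log\log n)$ for fixed $\varepsilon$. To our knowledge no inequality of this kind was available for $0<q<1$ on general designs, even with $q$ fixed.

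Section 2 defines the estimator and states the oracle inequality. It also gives a version for arbitrary algorithms, such as the local quadratic and linear approximations (LQA and LLA) used by Park and Yoon (2011). Section 3 gives a lower bound on the price of selecting $q$. The proofs of the theorems are collected in Section 4.

## 2 Bridge estimators with data-selected $L_q$ penalty

Section 2.1 fixes the notation and explains the difficulty. Section 2.2 describes the procedure, and Section 2.3 states its properties.

### 2.1 Background

Divide the coefficients into $m$ groups $\beta_1,\dots,\beta_m$ of sizes $d_1,\dots,d_m$, and let $d=\max_jd_j$. The group bridge estimator $\hat\beta_{\lambda,q}(y)$ is a global minimizer of

$$\|y-X\beta\|^2+\lambda\,\mathrm{pen}_q(\beta),\qquad \mathrm{pen}_q(\beta)=\sum_{j=1}^m\tau_j\|\beta_j\|^q,\tag{2.1}$$

where $0^0=0$. Ordinary bridge regression has $d_j=\tau_j=1$. Throughout, ties are broken by any measurable rule. Put

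$$R(\lambda,q)=E\|X\hat\beta_{\lambda,q}(Y)-\mu\|^2,\qquad \lambda\ge0,\quad q\in\mathcal Q=\{0\}\cup[e^{-n},e^n].$$

A Gaussian response can be split into independent training and validation responses by adding and subtracting simulated noise (Nemirovski, 2000; Leiner et al., 2025). For $q\ge1$ the extra training noise is harmless once $\lambda$ is rescaled. For $q<1$ it is not. Suppose that $X=I_n$ and $\mu$ has one nonzero coordinate, of size $\sigma\sqrt{3\log n}$. Hard thresholding can then have bounded risk, but after the noise variance is doubled every threshold has risk at least of order $\sigma^2\log n$.

We therefore replace the part of the data that is set aside by a simulated part, centered at a crude pilot estimate. This is the sample amplification idea of Axelrod et al. (2020, 2024). To see what it gains, take $\sigma=1$ and let the pilot have squared error $K$. A fraction of about $K^{-1/2}$ of the information can be replaced almost undetectably, and validation on that fraction costs about $K^{1/2}$ times a logarithm. We prove that every bridge estimator with $q<1$ and risk $R$ guarantees a pilot with $K$ of order $R+1$, up to factors depending on $d+\log m$. Thus a pilot that is too inaccurate to be used itself is accurate enough to make validation almost free.

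### 2.2 Computation of the estimator

Divide $Y$ by $\sigma$ and project it on the column space of $X$, which we identify with $\mathbb R^r$, $r\le n$. The final estimate is multiplied back by $\sigma$.

For $y\in\mathbb R^r$ put $\eta=n^{-3}$ and $\delta=\eta/\{2(1+\|y\|^2)\log(ep)\}$. The *list* $\mathcal C(y)$ consists of the fits $X\beta'$, where $\beta'$ solves the constrained bridge problem

$$\min_\beta\ \mathrm{pen}_{q'}(\beta)\quad\text{subject to}\quad\|y-X\beta\|^2\le i\eta.\tag{2.2}$$

Here $i=0,1,\dots,\lceil\|y\|^2/\eta\rceil$, and $q'$ is either $0$ or $e^{-n}(1+\delta)^j$ with $j=0,1,\dots,\lceil4n/\delta\rceil$. The choice $i=0$ shows that $y\in\mathcal C(y)$.

Let $\ell=d+\log m$ and $B=\lceil\log_2n\rceil$. For a set $T$ of groups, let $P_T$ be the projection on the span of their columns. Let $W_b,W_b'$, $b\ge1$, be independent simulated $N(0,I_r)$ vectors. The procedure has four steps.

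1. *Split.* Put $V_0=Y$ and
$$Y_b=V_{b-1}+2^{(b-1)/2}W_b,\qquad V_b=V_{b-1}-2^{(b-1)/2}W_b.$$
The $Y_b$ are independent and normal, with the same mean as $Y$ and covariance $2^bI_r$.

2. *Fit a pilot.* Let $\hat T$ minimize $\|Y_1-P_TY_1\|^2+16\ell|T|$, and put $\tilde\mu_0=P_{\hat T}Y_1$.

3. *Form training responses.* Define a rescaled response and a completed response by
$$\bar Y_b=\frac{\sum_{i\le b}2^{-i}Y_i}{1-2^{-b}},\qquad U_b=\sum_{i\le b}2^{-i}Y_i+2^{-b}\tilde\mu_0+2^{-b/2}W_b'.$$
Put $\mathcal C_b=\mathcal C(\bar Y_b)\cup\mathcal C(U_b)$.

4. *Validate.* For $b=1,\dots,B$, let $c_b$ be the element of $\mathcal C_b$ closest to $Y_{b+1}$. Put $s_b=2^{(b+1)/2}$ and $t_b=\{4\log(|\mathcal C_b|+1)+2\log n\}^{1/2}$. Set $\tilde\mu_b=c_b$ if
$$\|Y_{b+1}-c_b\|^2+2s_bt_b\|c_b-\tilde\mu_{b-1}\|<\|Y_{b+1}-\tilde\mu_{b-1}\|^2,\tag{2.3}$$
and $\tilde\mu_b=\tilde\mu_{b-1}$ otherwise. The estimate is $\tilde\mu=\tilde\mu_B$.

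**Remarks.**

(i) Stage $b$ sets aside a fraction $2^{-b}$ of the information. The best fraction depends on the unknown risk. Rule (2.3) adapts to it by accepting only significant improvements, in the spirit of Lepski (1990).

(ii) The output is the pilot or a constrained bridge fit to a randomized response. It is not refitted to $Y$. By Jensen's inequality, the nonrandomized estimator $E(\tilde\mu\mid Y)$ has no larger risk.

(iii) The pilot and the problems (2.2) with $q'<1$ require global nonconvex optimization, as does the benchmark (2.1). Our claims are statistical rather than computational.

### 2.3 Risk properties

We use two conditions.

(A1) Model (1.1) holds with known $\sigma>0$, $n\ge3$ and $X\ne0$.

(A2) The groups and weights are fixed in advance, and $1\le\tau_j\le d_j$.

Condition (A2) covers the usual choices $\tau_j=1$ and $\tau_j=\sqrt{d_j}$. Below, $C$ denotes an absolute constant that may change from line to line, and

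$$L=\log\left(n+\log p+\|\mu\|/\sigma\right).$$

**Theorem 1.** (Adaptivity). *Assume (A1) and (A2). For every $X$, $\mu$, $0<\varepsilon\le1$, $\lambda\ge0$ and $q\in\mathcal Q$:*

*(i) if $q\ge1$, then*
$$E\|\tilde\mu-\mu\|^2\le(1+\varepsilon)R(\lambda,q)+C\varepsilon^{-2}\sigma^2L;$$

*(ii) if $q<1$, then*
$$E\|\tilde\mu-\mu\|^2\le(1+\varepsilon)R(\lambda,q)+C\varepsilon^{-5}\sigma^2L^2\ell^2\log(e\ell).$$

The substance of the theorem is part (ii). Part (i) uses only the rescaled responses and a convexity argument, and it is included so that one estimator covers both ranges.

The estimator does not depend on $\varepsilon$. Write $R^*=\inf_{\lambda\ge0,\,q\in\mathcal Q}R(\lambda,q)$. Along any sequence of problems satisfying (A1) and (A2),

$$\frac{R^*}{\sigma^2L^2\ell^2\log(e\ell)}\to\infty\quad\text{implies}\quad\limsup\frac{E\|\tilde\mu-\mu\|^2}{R^*}\le1.$$

This requires no sparsity, eigenvalue or minimum signal condition. We do not claim that the powers of $L$, $\ell$ and $\varepsilon$ in (ii) are optimal.

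In practice, (2.1) is often replaced by an algorithm that need not find its minimum. Let $\hat\beta^{(1)},\dots,\hat\beta^{(M)}$ be any measurable estimators that depend on the response only through $X^TY$. Examples are the ridge-started LQA and LLA estimators on a fixed grid of tuning parameters. Let $R_i$ be the risk of $X\hat\beta^{(i)}$, and let $\kappa_i$ be its expected number of nonzero groups.

**Theorem 2.** (Arbitrary algorithms). *Assume (A1), with groups fixed in advance. Run the procedure with the list consisting of the least squares fit and the $M$ fits $X\hat\beta^{(i)}$. Put $L_M=\log(nM)$. For every $X$, $\mu$, $i$ and $0<\varepsilon\le1$,*

$$E\|\tilde\mu-\mu\|^2\le(1+\varepsilon)R_i+C\varepsilon^{-5}\sigma^2L_M\left\{L_M+\sqrt{\ell\kappa_i\log(e+\ell\kappa_i)}\right\}.$$

The remainder grows with the square root of the model size, up to logarithms, where that of Baraud et al. (2014) grows linearly. Their procedure, however, does not need $\sigma$.

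## 3 The price of selecting the penalty order

Theorem 1 involves the size of the signal through $L$, whereas the cost of tuning ridge regression does not. The next result shows that this dependence belongs to the problem, even if $q$ is confined to a short convex range. In this section $d_j=\tau_j=1$.

**Theorem 3.** (Lower bound). *There are absolute constants $\nu_0$ and $C_0$ with the following property. Let $k\ge1$ and $\nu\ge\nu_0$ be integers, and let $n,p\ge7k\nu$. There is an $n\times p$ design with centered and standardized columns, and a finite set $\mathcal M$ of means in its column space with $\|\mu\|\le\sigma\nu^{C_0k}$, such that under (1.1):*

*(i) for each $\mu\in\mathcal M$, some $\lambda>0$ and $q\in[1.4,1.6]$ give $R(\lambda,q)\le(k+3)\sigma^2$;*

*(ii) every estimator, even one that uses $\sigma$, satisfies*
$$\max_{\mu\in\mathcal M}E\|\hat\mu-\mu\|^2\ge\frac{\sigma^2k\log\nu}{512}.$$

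When $p=7k\nu$, the bound in (ii) has the order $\sigma^2k\log(p/k)$ familiar from selecting $k$ variables out of $p$. The designs are extremely collinear, and the signal is exponentially large in $k$. Already $k=1$ shows that a loss of order $\sigma^2\log n$ is unavoidable with $p=n$ and $\|\mu\|^2\le n\sigma^2$.

For $A>1$, define the worst-case price of tuning between the lasso and ridge regression by

$$\Pi_A(n,p,S)=\sigma^{-2}\sup_X\,\inf_{\hat\mu}\,\sup_{\mu=X\beta,\ \|\mu\|\le\sigma S}\Big\{E\|\hat\mu-\mu\|^2-A\inf_{\lambda\ge0,\ 1\le q\le2}R(\lambda,q)\Big\}.$$

**Corollary 1.** *Suppose that $S\ge n+\log p$ and that $\min(n,p,\log S)$ exceeds a constant depending on $A$. Then, up to factors depending only on $A$,*

$$\Pi_A(n,p,S)\asymp\min(n,\,p,\,\log S).$$

The upper bound follows from Theorem 1(i) or from least squares. For the lower bound, fix $\nu\ge\nu_0$ with $\log\nu\ge512(4A+1)$, and take the largest $k$ with $7k\nu\le\min(n,p)$ and $\nu^{C_0k}\le S$. Theorem 3 then gives $\Pi_A\ge(4A+1)k-A(k+3)\ge k$.

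The proof of Theorem 3 builds a solution path in $q$ that visits $\nu^k$ different configurations. The closest precedent we know is the exponentially long lasso path in $\lambda$ of Mairal and Yu (2012). Here the configurations must also be separated on the scale of the noise, and each must be estimated well by its own exponent.

## 4 Appendix

We take $\sigma=1$. In Sections 4.1–4.3 we also replace $\mu$ by its projection on the column space $\mathbb R^r$. This subtracts the same nonnegative constant from all risks and does not increase $L$, so it suffices to treat that case. The vector $Z$ is standard normal, and $\|\xi\|_{L_2}=(E\|\xi\|^2)^{1/2}$.

We repeatedly use the following consequence of $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$:

$$\|\xi\|_{L_2}\le(1+C\varepsilon)\sqrt R+y\quad\text{implies}\quad E\|\xi\|^2\le(1+C'\varepsilon)R+2y^2/\varepsilon.\tag{4.1}$$

The constant $C'$ is removed by rescaling $\varepsilon$.

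### 4.1 Three lemmas

These lemmas use only that the list $\mathcal C(y)$ is finite and contains $y$. Put

$$\rho(y)=\min_{c\in\mathcal C(y)}\|c-\mu\|,\qquad D=\|\tilde\mu_0-\mu\|,\qquad H=\max_{b\le B}Et_b^2\ge1.$$

**Lemma 1.** *For every integer $b\ge1$,*

$$\|\tilde\mu-\mu\|_{L_2}\le\big\|\min\{D,\rho(\bar Y_b),\rho(U_b)\}\big\|_{L_2}+C(2^bH)^{1/2}.$$

**Proof.** Let $b\le B$. Write $Y_{b+1}=\mu+s_b\xi$ and $e(c)=\|c-\mu\|$. The standard normal vector $\xi$ is independent of $\mathcal C_b$ and $\tilde\mu_{b-1}$. Let $\zeta_b\ge0$ be the maximum of $\langle\xi,c-c'\rangle/\|c-c'\|$ over distinct $c,c'$ in $\mathcal C_b\cup\{\tilde\mu_{b-1}\}$, taken to be zero if there is no such pair. We have

$$\|Y_{b+1}-c\|^2-\|Y_{b+1}-c'\|^2=e(c)^2-e(c')^2-2s_b\langle\xi,c-c'\rangle$$

and $\|c-c'\|\le e(c)+e(c')$. These give three inequalities:

- By the choice of $c_b$, we have $e(c_b)\le\min_{c\in\mathcal C_b}e(c)+2s_b\zeta_b$.
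- If (2.3) holds, then $e(c_b)\le e(\tilde\mu_{b-1})+2s_b(\zeta_b-t_b)_+$.
- If (2.3) fails, then $e(\tilde\mu_{b-1})\le e(c_b)+2s_b(\zeta_b+t_b)$.

In both cases,

$$e(\tilde\mu_b)\le\min\Big\{e(\tilde\mu_{b-1}),\ \min_{c\in\mathcal C_b}e(c)+6s_bt_b\Big\}+4s_b(\zeta_b-t_b)_+.$$

Iterating over all stages, we obtain

$$e(\tilde\mu)\le\min\{D,\rho(\bar Y_b),\rho(U_b)\}+6s_bt_b+4\sum_{i\le B}s_i(\zeta_i-t_i)_+.$$

A standard normal variable $G$ satisfies $E(G-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Conditioning on the candidates and summing over pairs gives $E(\zeta_i-t_i)_+^2\le1/n$. Since $\sum_{i\le B}s_i\le C\sqrt n$, the last sum has bounded $L_2$ norm. This proves the lemma for $b\le B$.

For $b>B$, apply the case $b=1$ with $\rho(\bar Y_1)\le\|Y_1-\mu\|$. It gives $\|\tilde\mu-\mu\|_{L_2}\le\sqrt{2n}+C\sqrt H\le C(2^bH)^{1/2}$. ∎

The next lemma is a standard model selection bound (Foster and George, 1994; Birgé and Massart, 2001), which we prove in the form needed. Let $\Pi_T$ be the projection on the span of $\mu$ and the columns in the groups $T$. Define

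$$\Xi(Z)=\max_T\{\|\Pi_TZ\|^2-4\ell|T|\}\ge0.$$

The chi-squared moment generating function gives

$$Ee^{\Xi/4}\le\sum_T2^{(d|T|+1)/2}e^{-\ell|T|}\le\sqrt2\,(1+1/m)^m,\qquad\text{so}\qquad E\,\Xi\le6.\tag{4.2}$$

**Lemma 2.** *Suppose that some estimator $X\hat\beta$ has risk $R$ and expected number $\kappa$ of nonzero groups. If $K\ge6R+128\ell\kappa$, then*

$$E\big[D^2\,1\{D^2>K\}\big]\le192.\tag{4.3}$$

**Proof.** Write $Y_1=\mu+\sqrt2Z$ and $a_T=\|P_T\mu-\mu\|$. Comparing the pilot with $P_T\mu$ gives

$$D^2+16\ell|\hat T|\le a_T^2+16\ell|T|+2\sqrt2\,D\|\Pi_{\hat T}Z\|+2\sqrt2\,a_T\|\Pi_TZ\|.$$

Apply $2\sqrt2\,xy\le x^2/2+4y^2$ to the last two terms. It follows that

$$D^2\le K_0+16\,\Xi,\qquad K_0=\min_T\{3a_T^2+64\ell|T|\}.$$

Taking for $T$ the active set of $\hat\beta$ and averaging shows that $K_0\le3R+64\ell\kappa\le K/2$. On $\{D^2>K\}$ we therefore have $D^2\le32\,\Xi$. Now use (4.2). ∎

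**Lemma 3.** *Let $K\ge1$ satisfy (4.3), and let $\bar R\ge1$ satisfy $E\min\{K,\rho(Y)^2\}\le\bar R$. Put $\Lambda=\log(e+K/\bar R)$. For $0<\varepsilon\le1$,*

$$\|\tilde\mu-\mu\|_{L_2}\le e^{\varepsilon}\bar R^{1/2}+C\{H(K\Lambda)^{1/2}/\varepsilon\}^{1/2}.$$

**Proof.** Let $b\ge1$ be the smallest integer with $4^b\ge K\Lambda/\varepsilon^2$. Then $2^b\le2(K\Lambda)^{1/2}/\varepsilon$.

Given $Y_1$, the response $Y=(Y_1+V_1)/2$ is normal with mean $(Y_1+\mu)/2$ and covariance $I_r/2$. Given $Y_1$, the vector $U_b$ is normal with the same covariance, and its mean is shifted by $2^{-b}(\tilde\mu_0-\mu)$. Let $F$ be the likelihood ratio of the second conditional law to the first, evaluated at $Y$. For $0<a<1$,

$$E(F^{1/a}\mid Y_1)=\exp\{4^{-b}D^2a^{-1}(a^{-1}-1)\}\le\exp(4^{-b}D^2/a^2).$$

Take $a=\varepsilon/\Lambda$ and $g=\min(K,\rho^2)$. Hölder's inequality gives

$$\begin{aligned}E\big[g(U_b)1\{D^2\le K\}\big]&=E\big[g(Y)F\,1\{D^2\le K\}\big]\\&\le\{Eg(Y)^{1/(1-a)}\}^{1-a}\exp(4^{-b}K/a)\\&\le K^a\bar R^{1-a}e^{\varepsilon}\le e^{2\varepsilon}\bar R.\end{aligned}$$

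Together with (4.3), this yields $E\min\{D^2,\rho(U_b)^2\}\le e^{2\varepsilon}\bar R+192$. Lemma 1 completes the proof. ∎

### 4.2 Proof of Theorem 1

We begin with two properties of the list (2.2).

*Size.* The list has at most $Cn^7(1+\|y\|^2)^2\log(ep)$ elements. Since $\|\tilde\mu_0\|\le\|Y_1\|$, both $E\|\bar Y_b\|^2$ and $E\|U_b\|^2$ are at most $C(n+\|\mu\|^2)$. Jensen's inequality gives $H\le CL$.

*Near minimizers.* Fix $y$, $\lambda$ and $q\in\mathcal Q$, and let $\hat\beta$ minimize (2.1). Comparison with $\beta=0$ shows that the minimum is at most $\|y\|^2$. Choose $i$ with $0\le i\eta-\|y-X\hat\beta\|^2\le\eta$.

If $q>0$, choose a grid exponent $q'=q(1+s)$ with $0\le s\le\delta$. Since $\tau_j\ge1$ and $\sum_j\tau_j\le p$, every $\beta$ satisfies

$$p^{-\delta}\,\mathrm{pen}_q(\beta)\le\mathrm{pen}_{q'}(\beta)^{1/(1+s)}\le\mathrm{pen}_q(\beta).$$

The left inequality is Jensen's, and the right one follows from $\|\beta_j\|^q\le\mathrm{pen}_q(\beta)$. As $\hat\beta$ is feasible in (2.2), the solution $\beta'$ has $\mathrm{pen}_q(\beta')\le p^\delta\mathrm{pen}_q(\hat\beta)$. The same holds for $q=0$ with $q'=0$. Finally, $(p^\delta-1)\|y\|^2\le\eta$. Hence

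$$\text{the criterion (2.1) at }\beta'\text{ exceeds its minimum by at most }2\eta.\tag{4.4}$$

**Proof of (i).** Fix $t\ge1$ and $z$. Let

$$h=X\hat\beta_{\lambda,q}(\mu+z)-\mu,\qquad h_t=X\hat\beta_{t\lambda,q}(\mu+tz)-\mu.$$

The vectors $X^T(z-h)$ and $X^T(z-h_t/t)$ are subgradients of $(\lambda/2)\mathrm{pen}_q$ at the two solutions. Monotonicity of subgradients gives $\langle h_t/t-h,\,h-h_t\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(\|h_t\|-\|h\|)(\|h_t\|/t-\|h\|)\le0,$$

so $\|h_t\|\le t\|h\|$. This is a standard property of convex proximal maps; compare Oymak and Hassibi (2016).

For convex penalties, the excess in (4.4) is at least $\|X\beta'-X\hat\beta\|^2$. Hence the list approximates each convex bridge fit within distance $\sqrt{2\eta}\le1$.

Choose $b\ge1$ with $\varepsilon/2\le2^{-b}\le\varepsilon$. Then $\bar Y_b\sim N(\mu,t^2I_r)$ with $t=(1-2^{-b})^{-1/2}\le1+\varepsilon$. By Lemma 1,

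$$\|\tilde\mu-\mu\|_{L_2}\le(1+\varepsilon)R(\lambda,q)^{1/2}+C(L/\varepsilon)^{1/2}.$$

Part (i) follows from (4.1).

**Proof of (ii).** Write $R=R(\lambda,q)$. Least squares has risk $r\le n$ and is covered by (i), so we may assume that $\lambda>0$ and $R\le n$.

Put $h(z)=X\hat\beta_{\lambda,q}(\mu+z)-\mu$ and

$$\Psi(z)=\max_\beta\Big\{\langle z,X\beta-\mu\rangle-\tfrac12\|X\beta-\mu\|^2-\tfrac\lambda2\mathrm{pen}_q(\beta)\Big\}.$$

The maximizers are the minimizers of (2.1) at $y=\mu+z$. The function $\Psi$ is finite and convex, $h(z)$ is a subgradient at $z$, and $\|h(z)\|\le2\|z\|+\|\mu\|$. With $e_1,\dots,e_r$ the coordinate vectors, define

$$\Delta_t(z)=\sum_{i=1}^r\{\Psi(z+te_i)+\Psi(z-te_i)-2\Psi(z)\}\ge0.$$

Integrating the subgradient along segments and shifting the normal density gives

$$E\Delta_t(Z)=\sum_{i=1}^r\int_0^tE\big[h_i(Z)\,2e^{-s^2/2}\sinh(sZ_i)\big]\,ds.$$

As $s\to0$, the factor $2e^{-s^2/2}\sinh(sZ_i)$ divided by $s$ tends to $2Z_i$ in $L_2$. For $s\le1$, this factor has second moment $4\sinh(s^2)\le5s^2$. Therefore

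$$\lim_{t\to0}t^{-2}E\Delta_t(Z)=E\langle Z,h(Z)\rangle,\qquad E\Delta_t(Z)\le2t^2\sqrt{rR}\le2t^2n\quad(t\le1).\tag{4.5}$$

*Step 1: the risk controls the model size.* Fix $z$, and let $T$ be the set of nonzero groups of $\hat\beta=\hat\beta_{\lambda,q}(\mu+z)$. Let $A$ have columns $X_j\hat\beta_j$, $j\in T$, where $X_j$ is the block of $X$ for group $j$. Replacing $\hat\beta_j$ by $(1+c_j)\hat\beta_j$, with $|c_j|<1$, changes the fit by $Ac$. The penalty becomes the smooth concave function

$$\pi(c)=\sum_{j\in T}\tau_j\|\hat\beta_j\|^q(1+c_j)^q.$$

The columns of $A$ are linearly independent. Indeed, suppose that $Ac=0$ for some $c\ne0$. If $q>0$, strict concavity of $\pi$ along $c$ contradicts optimality. If $q=0$, moving along $c$ or $-c$ until a group vanishes lowers the penalty without changing the fit.

Stationarity gives $A^T(z-h(z))=(\lambda/2)\nabla\pi(0)$. Let $P$ be the projection on the range of $A$. For sufficiently small $u$ we can write $Pu=Ac$ with all $|c_j|<1$. Use this perturbation in the definition of $\Psi(z+u)$, and bound $\pi$ by its tangent at zero. The result is

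$$\Psi(z+u)\ge\Psi(z)+\langle u,h(z)\rangle+\tfrac12\|Pu\|^2.$$

It follows that $\liminf_{t\to0}t^{-2}\Delta_t(z)\ge\operatorname{tr}P=|T|$.

Let $\kappa=E|T|$. Fatou's lemma and (4.5) give $\kappa\le E\langle Z,h(Z)\rangle$. For subset selection, this bound on the degrees of freedom appears in Tibshirani and Rosset (2019). Since $h(Z)$ lies in the range of $\Pi_T$, (4.2) yields

$$\kappa\le E\big[\|h(Z)\|\,\|\Pi_TZ\|\big]\le\{R(4\ell\kappa+6)\}^{1/2}.$$

Thus $\kappa\le4\ell R+\sqrt{6R}\le6\ell R+1$. By Lemma 2, (4.3) holds with

$$K=800\,\ell^2(R+1).$$

*Step 2: the list approximates the discontinuous fit.* Let $h'=X\beta'-\mu$, with $\beta'$ as in (4.4) for $y=\mu+z$. Then $\Psi(z+u)\ge\Psi(z)+\langle u,h'\rangle-\eta$ for all $u$. Hence both $h_i'$ and $h_i(z)$ lie in the interval

$$\left[\frac{\Psi(z)-\Psi(z-te_i)-\eta}{t},\ \frac{\Psi(z+te_i)-\Psi(z)+\eta}{t}\right].$$

Summing the lengths of these intervals gives

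$$\|h'-h(z)\|\le\Gamma(z):=\{\Delta_t(z)+2n\eta\}/t.$$

With $t=\sqrt\eta$, (4.5) shows that $E\Gamma(Z)\le4n^{-1/2}$. Since $R\le n$,

$$E\min\{K,\Gamma(Z)^2\}\le\sqrt K\,E\Gamma(Z)\le C\ell.$$

Now $\rho(\mu+z)\le\|h(z)\|+\Gamma(z)$. Therefore Lemma 3 applies with $\bar R^{1/2}=\sqrt{R+1}+C\sqrt\ell$.

*Step 3: conclusion.* We have $\Lambda\le C\log(e\ell)$ and $H\le CL$. Put $\Theta=L\ell\sqrt{\log(e\ell)}$. Lemma 3 gives

$$\begin{aligned}\|\tilde\mu-\mu\|_{L_2}&\le e^\varepsilon\big(\sqrt{R+1}+C\sqrt\ell\big)+C\big\{\Theta\sqrt{R+1}/\varepsilon\big\}^{1/2}\\&\le(1+C\varepsilon)\sqrt R+C\varepsilon^{-2}\Theta.\end{aligned}$$

Part (ii) follows from (4.1). ∎

### 4.3 Proof of Theorem 2

We may assume that $R_i<\infty$. Here $|\mathcal C_b|\le2(M+1)$, so $H\le CL_M$. Take $\bar R=R_i+1$ and $K=6\bar R+128\ell\kappa_i$. Lemma 2 gives (4.3), and $E\rho(Y)^2\le R_i$ because the $i$th fit belongs to the list. Moreover,

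$$K\Lambda\le C\{\bar R+\ell\kappa_i\log(e+\ell\kappa_i)\}.$$

Lemma 3 therefore gives

$$\|\tilde\mu-\mu\|_{L_2}\le(1+C\varepsilon)\sqrt{R_i}+C\varepsilon^{-2}L_M+C(L_M/\varepsilon)^{1/2}\{\ell\kappa_i\log(e+\ell\kappa_i)\}^{1/4}.$$

Now apply (4.1). ∎

### 4.4 Proof of Theorem 3

The notation of this subsection is independent of Sections 4.1–4.3. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\nu\to\infty$ and are uniform in $k$ and in all indices.

*Step 1: an oscillating function.* Let $\varphi_s(x)=\operatorname{sgn}(x)|x|^s$, applied coordinatewise to vectors. Put

$$\psi(x)=\varphi_2(x)-3\varphi_2(x-1)+3\varphi_2(x-2)-\varphi_2(x-3).$$

This function vanishes outside $(0,3)$. On $[1,2]$ it equals $-4x^2+12x-6$, so it lies in $[2,3]$ there and $\psi(1)=\psi(2)=2$. Define

$$g(x)=\sum_{a=0}^{\nu-1}\{\psi(x-3a+1)-\psi(x-3a-1)\}=\sum_{j=-1}^{3\nu+1}w_j\varphi_2(x-j).$$

The coefficients $w_j$ are bounded by an absolute constant, and

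$$g(3a+1)=2,\qquad g(3a+2)=-2,\qquad a=0,\dots,\nu-1.\tag{4.6}$$

*Step 2: one exponent for each configuration.* Put $\delta=\nu^{-6}$, $\gamma=\delta/k$ and $\rho_i=\gamma^2\delta^{i-1}$. For $v=(x_0,\dots,x_k)^T$, with the convention $x_{k+1}=0$, let

$$t_{ij}=x_i-jx_0+\delta w_jx_{i+1},\qquad1\le i\le k,\quad-1\le j\le3\nu+1.$$

Let $A$ be the matrix with $k+1$ rows for which $A^Tv$ has the coordinates

$$x_0+4\gamma^2x_1,\qquad2x_0-\gamma^2x_1,\qquad\rho_it_{ij}\quad\text{for all }i,j.$$

Fix a configuration $a\in\{0,\dots,\nu-1\}^k$. Set $x_0=1$ and $x_k=3a_k+1$. Let the $k$ remaining variables range over the box

$$|s-2|\le\gamma,\qquad x_i\in[3a_i+1,\,3a_i+2],\quad1\le i<k.$$

On this box $|t_{ij}|\le4\nu$, and the mean value theorem gives

$$\varphi_s(t_{ij})=\varphi_2(x_i-j)+O(\delta\nu^2\log\nu)=\varphi_2(x_i-j)+O(\nu^{-3}).\tag{4.7}$$

Let $F_0,\dots,F_k$ be the coordinates of $A\varphi_s(A^Tv)$. Then

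$$\begin{aligned}\gamma^{-2}F_1&=4\varphi_s(1+4\gamma^2x_1)-\varphi_s(2-\gamma^2x_1)+\gamma^{2s}\sum_j\varphi_s(t_{1j})\\&=4-2^s+O(\gamma^2\nu),\end{aligned}$$

and, for $1\le i<k$,

$$\frac{F_{i+1}}{\delta\rho_i^{1+s}}=\sum_jw_j\varphi_s(t_{ij})+\delta^s\sum_j\varphi_s(t_{i+1,j})=g(x_i)+O(\nu^{-2}).$$

For large $\nu$, the function $F_1$ has opposite signs on the faces $s=2\pm\gamma$. By (4.6), $F_{i+1}$ has opposite signs on the two faces for $x_i$.

The Poincaré–Miranda theorem (Miranda, 1940) states that $k$ continuous functions on a $k$-dimensional box have a common zero if each has opposite signs on its own pair of opposite faces. Hence there are $s$ and $v$, depending on $a$, with $F_1=\dots=F_k=0$. At this point

$$F_0=v^TA\varphi_s(A^Tv)=\|A^Tv\|_{1+s}^{1+s}=9+o(1).$$

Define $\alpha^a=\varphi_s(A^Tv)/F_0$. Then $\|\alpha^a\|_\infty\le1$, and $A\alpha^a=e_0=(1,0,\dots,0)^T$ for every $a$.

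*Step 3: the design.* Put $\theta^2=(\log\nu)/128$. Define a matrix $G$, with $k$ blocks of $\nu$ rows, by

$$(G\alpha)_{ic}=9\theta\rho_i^{-2}(\alpha_{i,3c}-3\alpha_{i,3c+1}+3\alpha_{i,3c+2}-\alpha_{i,3c+3}),\qquad0\le c<\nu.$$

Since $\gamma\log(1/\rho_i)\le2\gamma\log(1/\gamma)+\delta\log(1/\delta)$, we have $\rho_i^{s-2}=1+o(1)$. By (4.7),

$$(G\alpha^a)_{ic}=\theta\{1+o(1)\}\{\psi(x_i-3c)+O(\nu^{-3})\}.$$

Here $\psi(x_i-3c)$ lies in $[2,3]$ if $c=a_i$ and vanishes otherwise. For large $\nu$, it follows that

$$\|G\alpha^a\|^2\le16\theta^2k,\qquad\|G\alpha^a-G\alpha^{a'}\|^2\ge4\theta^2\,\#\{i:a_i\ne a_i'\}.\tag{4.8}$$

For a number $T$ to be chosen, let $X$ be obtained by stacking

$$X_1=\begin{pmatrix}A&A&0\\f^T&-f^T&f_0\mathbf 1^T\end{pmatrix},\qquad X_2=T^{-1}\begin{pmatrix}G&G&0\end{pmatrix}.$$

The last block brings the number of columns to $p$. The vector $f$ and the scalar $f_0$ are chosen to make all column norms equal.

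There are $k+2+k\nu\le n-1$ rows. We may therefore map the columns isometrically into the centered vectors of $\mathbb R^n$ and rescale them by a common factor. This changes neither the family of bridge fits nor the estimation problem, so we continue to work with the matrix above. Take

$$\beta^a=\tfrac T2(\alpha^a,\alpha^a,0),\qquad\mu^a=X\beta^a=(Te_0,\,0,\,G\alpha^a),\qquad\mathcal M=\{\mu^a\}.$$

**Proof of (i).** Fix $a$, with its $s$ and $v$, and put $q=1+1/s\in[1.4,1.6]$. Then

$$\nabla\mathrm{pen}_q(\beta^a)=q\{T/(2F_0)\}^{q-1}X_1^T(v,0).$$

Choose $\lambda$ so that $\lambda\nabla\mathrm{pen}_q(\beta^a)=X_1^Tu$ with $\|u\|=1$. This gives $\lambda\ge T^{1-q}/(q\|v\|)$.

Let $h=\hat\beta_{\lambda,q}-\beta^a$, and split the noise as $Z=(Z_1,Z_2)$ according to the rows of $X_1$ and $X_2$. Multiplying the stationarity equation by $h$ gives

$$2\|Xh\|^2+\mathcal D=\langle2Z_1-u,X_1h\rangle+2\langle Z_2,X_2h\rangle,\tag{4.9}$$

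where $\mathcal D=\lambda\langle\nabla\mathrm{pen}_q(\beta^a+h)-\nabla\mathrm{pen}_q(\beta^a),h\rangle$. Since $\|\beta^a\|_\infty\le T$,

$$\mathcal D\ge\lambda q(q-1)(T+\|h\|)^{q-2}\|h\|^2\ge\frac{\|h\|^2}{3\|v\|(T+\|h\|)}.$$

In particular $\mathcal D\ge0$, so (4.9) implies $\|X_2h\|\le\|Xh\|\le\|Z\|+1$. Also $\|h\|\ge T\|X_2h\|/\Gamma$, where $\Gamma=\sqrt2\|G\|_{\rm op}$. As $x^2/(T+x)$ is increasing for $x\ge0$,

$$\mathcal D\ge Q\|X_2h\|^2,\qquad Q=\frac{T}{3\|v\|\Gamma(\Gamma+\|Z\|+1)}.$$

The right side of (4.9) is at most

$$\|X_1h\|^2+\|Z_1-u/2\|^2+Q\|X_2h\|^2+\|Z_2\|^2/Q.$$

Consequently,

$$R(\lambda,q)\le k+2+\tfrac14+E\big(\|Z_2\|^2/Q\big).$$

The quantities $\|v\|$, $\Gamma$ and the dimension of $Z$ are at most $\nu^{Ck}$, uniformly in $a$. If $T=\nu^{C_1k}$ for a large absolute constant $C_1$, the last expectation is at most $3/4$. This proves (i). By (4.8), we also have $\|\mu^a\|\le\nu^{C_0k}$.

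**Proof of (ii).** Let $\mathcal A$ be a maximal set of configurations with pairwise Hamming distances at least $k/2$. A Hamming ball of radius less than $k/2$ contains at most $2^k\nu^{k/2}$ points. Hence $\log|\mathcal A|\ge(k/4)\log\nu$ for $\nu\ge16$.

By (4.8), each $N(\mu^a,I)$ has Kullback–Leibler divergence at most $8\theta^2k=(k/16)\log\nu$ from $N((Te_0,0,0),I)$. This bounds the mutual information between the data and a uniformly chosen $a\in\mathcal A$. By Fano's inequality (Tsybakov, 2009), every rule for identifying $a$ has average error probability at least

$$1-\frac{(k/16)\log\nu+\log2}{\log|\mathcal A|}\ge\frac12\qquad(\nu\ge2^{16}).$$

Again by (4.8), the squared distances between these means are at least $2\theta^2k$. Given any estimator, decode it to the nearest mean. Whenever the decoding is wrong, the loss is at least $\theta^2k/2$. The maximum risk is therefore at least $\theta^2k/4=(k\log\nu)/512$. ∎
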